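# Virtual Nodes Versus Attention: Sharp Commute Time Bounds and the Price of Homogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Virtual nodes (VNs) and global attention are common remedies for oversquashing, and both are often justified by their effect on commute time. Southern et al. (2025) computed this effect for a standard VN and left the comparison with Graph Transformers to future work. We carry out the comparison in a random-walk model, where each step mixes a row-stochastic local aggregation with a row-stochastic global one. The models being compared share the local part and the mixing rates. First, every attention matrix that gives an irreducible walk can be replaced by one VN with non-uniform node weights, so that no commute time grows by more than a factor of 2. This constant is optimal, and no symmetry is required. Second, if all $n$ nodes use the global part at rate at least $\alpha$, then attention of rank $k$ improves on one weighted VN by a factor of at most $1+8(k-1)/(\alpha n)$, averaged over pairs. Third, for a constant rate $\alpha$ and mean aggregation on connected graphs with degree bound $\Delta\ge4$, the worst-case factor by which attention improves on the average commute time of a uniform VN is $\Theta(\min\{\alpha^{-1/2},(\Delta/\alpha)^{1/4}\})$.

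## 1 Introduction

Message Passing Neural Networks (MPNNs) move information along the edges of a graph, so bottlenecks can prevent distant features from interacting. This effect is known as oversquashing (Alon & Yahav, 2021), and it has been quantified through effective resistance and commute time (Black et al., 2023; Di Giovanni et al., 2023; 2024). Many architectures therefore add a global update to each layer. Graph Transformers (GTs) such as GPS (Rampášek et al., 2022) use an $n\times n$ attention matrix for this purpose. A virtual node (VN) uses a single pooled vector.

**Virtual Nodes and Attention.** Southern et al. (2025) expressed the change in commute time caused by a VN through the Laplacian spectrum. They cautioned that a VN may be suboptimal, because a GT is free to reshape commute times. They also separated three kinds of global update by how the influence of a sender on a receiver can vary. For a standard VN it depends on neither node. For their variant $\mathrm{VN}_G$ it depends on the sender. For a GT it depends on both.

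We determine how much each of these two steps can reduce commute time. Dependence on the sender can be worth an unbounded factor, whereas further dependence on the receiver is worth at most a factor of 2.

**Contributions.** We represent layers by irreducible row-stochastic matrices and count a global update as one step. We compare models with the same local aggregation and the same rates of global update.

- In Section 3 we show that replacing all attention rows by a suitable weighted mean at most doubles every commute time. The constant 2 is optimal already on paths. A finite-depth version covers attention that changes from layer to layer.
- We then show that rank-$k$ attention, which includes $k$ VNs, has a vanishing average advantage over one weighted VN when $k=o(\alpha n)$, where $\alpha$ is the smallest rate. An example with directed local aggregation shows that this threshold has the right order.
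- In Section 4 we find, up to absolute constants, the largest possible improvement in average commute time over a uniform VN. For constant rate $\alpha$, mean aggregation and degree bound $\Delta\ge4$, it is $\min\{\alpha^{-1/2},(\Delta/\alpha)^{1/4}\}$. We also compare the unit-weight VN of Southern et al. with undirected rewirings of equal total weight. There the improvement is at most of order $\sqrt{\bar d}$, for average degree $\bar d$, and this order is attained.

## 2 Preliminaries and Related Work

**Layers as Random Walks.** Let $V$ be a set of $n\ge2$ nodes. The local aggregation is a row-stochastic matrix $\mathbf S$. The main example is *mean aggregation* $\mathbf S=\mathbf D^{-1}\mathbf A$ on a connected simple graph $G=(V,E)$, with degrees $d_i$ and Laplacian $\mathbf L=\mathbf D-\mathbf A$. The attention is a row-stochastic matrix $\mathbf M$. Node $i$ uses attention at *rate* $a_i\in(0,1]$, and we set $\alpha=\min_i a_i$. A layer propagates features by

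$$
\mathbf P_M=\mathbf K+\operatorname{diag}(a)\,\mathbf M,\qquad \mathbf K=(\mathbf I-\operatorname{diag}(a))\,\mathbf S. \tag{1}
$$

The associated walk, when at $i$, *jumps* according to $\mathbf M$ with probability $a_i$ and otherwise takes a local step according to $\mathbf S$. We assume that $\mathbf P_M$ is irreducible, as it always is for softmax attention, and write $\pi$ for its stationary distribution.

**Commute Time.** Let $\mathsf{hit}(i,j)$ be the expected number of steps needed to reach $j$ from $i$. We set

$$
\tau(i,j)=\mathsf{hit}(i,j)+\mathsf{hit}(j,i),\qquad \bar\tau=\frac1{n^2}\sum_{i,j}\tau(i,j).
$$

These quantities describe sensitivity even for non-reversible walks. For linear layers $x^{(t+1)}=\mathbf Px^{(t)}$ with $\mathbf P$ fixed, irreducible and aperiodic, a standard identity (Aldous & Fill, 2002, Chapter 2) reads

$$
\mathsf{hit}(i,j)=\frac1{\pi_j}\sum_{t\ge0}\Big(\frac{\partial x_j^{(t)}}{\partial x_j^{(0)}}-\frac{\partial x_i^{(t)}}{\partial x_j^{(0)}}\Big).
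$$

A commute between distinct nodes contains a return to its starting point. Together with $\sum_i1/\pi_i\ge n^2$, this gives

$$
\tau(i,j)\ge\max\{1/\pi_i,1/\pi_j\}\quad(i\ne j),\qquad \bar\tau\ge n-1. \tag{2}
$$

**Weighted and Uniform VNs.** A *weighted VN* is given by a probability vector $b$ on $V$ and corresponds to $\mathbf M=\mathbf 1b^\top$. All nodes receive the same pooled value $\sum_jb_jx_j$, which is the dependence pattern of $\mathrm{VN}_G$. We write $\mathbf P_b=\mathbf K+ab^\top$ and denote its commute times, which may be infinite, by $\tau_b$. The *uniform VN* has $b=\mathbf 1/n$ and commute times $\tau_{\rm unif}$.

Counting visits to the VN as extra steps multiplies all commute times by $1+\pi^\top a\le2$. In particular, the commute time $\tau_{\mathsf{vn}}$ of Southern et al. equals $\frac{2|E|+2n}{2|E|+n}\tau_{\rm unif}$, for mean aggregation with $a_i=1/(d_i+1)$. This is the walk with uniform jumps of Avrachenkov et al. (2010).

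**Runs.** Cutting a trajectory at its jumps splits it into *runs*. Given its first node, the law of a run depends only on $\mathbf K$. The entry $\Gamma_{ij}$ of $\boldsymbol\Gamma=(\mathbf I-\mathbf K)^{-1}$ is the expected number of visits to $j$ by a run from $i$. The expected length of a run, counted in visits, is at most $1/\alpha$.

Let $h_{ij}=\Gamma_{ij}/\Gamma_{jj}$ be the probability that a run from $i$ visits $j$, and put

$$
q_j=\sum_ib_ih_{ij},\qquad r_j=\sum_ih_{ij}.
$$

At a *constant rate*, meaning $a_i=\alpha$ for all $i$, hitting times have a known closed form (Hopcroft & Sheldon, 2008; Avrachenkov et al., 2015, Theorem 2.1):

$$
\mathsf{hit}_b(i,j)=\frac{1-h_{ij}}{\alpha q_j}\quad(i\neq j),\qquad\text{so}\qquad \bar\tau_b=\frac{2}{\alpha n^2}\sum_j\frac{n-r_j}{q_j}. \tag{3}
$$

**Comparing VNs and GTs.** Cai et al. (2023) studied the simulation of attention by a VN, and Rosenbluth et al. (2024) compared the two in uniform expressivity. Other work uses several VNs with learned connections (Qian et al., 2024; Lee & Whang, 2026), or analyzes the memory capacity of the global state (Marcoccia, 2026). We know of no earlier sharp comparison between the commute times of a VN and those of arbitrary attention.

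**Shorting Without Reversibility.** For undirected added edges, comparison with a hub is classical. One subdivides the added edges and shorts their midpoints, and Rayleigh's law says that no resistance increases (Doyle & Snell, 1984). Attention generally gives a non-reversible walk, for which Rayleigh monotonicity fails. See Balázs & Folly (2014), and the example of Lyons and Peres reported by Doyle & Steiner (2011).

Our replacement of attention by a VN is a version of the *collapsed chain* (Aldous & Fill, 2002; Gaudillière & Landim, 2014). Collapsing preserves capacities to the collapsed set, but not those between other states (Landim, 2019, Section 13.4). The closest bound that we know is due to Boyd et al. (2021). They obtain factors between $1/2$ and $1$ on hitting probabilities when collapsing special classes of states, namely those at distance zero in their pseudometric. Our bound holds for an arbitrary jump matrix.

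**Outline of This Work.** Section 3 compares weighted VNs with attention, and Section 4 measures the further loss from uniform weights. All proofs are in the appendix.

## 3 Weighted VNs and Global Attention

Southern et al. consider an ablation, called GPS + projection, that replaces each attention row by the mean row. We weight this mean by how often the stationary walk uses each row:

$$
b^\top=\frac{\pi^\top\operatorname{diag}(a)\,\mathbf M}{\pi^\top a}. \tag{4}
$$

**Theorem 3.1.** *Let $\mathbf P_M$ in (1) be irreducible, and let $b$ be given by (4). Then $\mathbf P_b$ is irreducible, it has the same stationary distribution, and*

$$
\tau_b(i,j)\le2\,\tau_M(i,j)\qquad\text{for all } i,j\in V.
$$

One vector $b$ serves all pairs at once. The proof observes that the two walks use the same runs with the same frequencies, so attention controls only their order. No ordering produces more than twice as many passages between two nodes as a random one.

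The weighting in (4) is needed. For $a=\mathbf 1$ and $\mathbf M$ the walk on a star, the commute time between two leaves is $4(n-1)$. The unweighted mean row raises it to $2n(n-1)$.

The constant 2 cannot be lowered, even if $b$ is chosen for a single pair.

**Proposition 3.2.** *Fix a constant rate $\alpha\in(0,1)$, and use mean aggregation on the path $1,\dots,n$ with $n$ even. There is an attention matrix such that, as $n\to\infty$,*

$$
\tau_M(1,n)\le\frac{2+o(1)}\alpha,\qquad \inf_b\tau_b(1,n)\ge\frac{4-o(1)}\alpha,\qquad \tau_{\rm unif}(1,n)\ge(2-o(1))\,n.
$$

**Layer-Dependent Attention.** When attention varies with the layer, commute time is no longer defined, but we can still count passages. Given a sequence $\omega$ of nodes and $i\ne j$, delete all entries other than $i$ and $j$. Let $\mathsf{sw}_{ij}(\omega)$ be the number of *switches*, that is, of adjacent unequal entries in what remains. For a fixed irreducible chain $(X_t)$, the law of large numbers gives

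$$
\frac1m\,\mathsf{sw}_{ij}(X_0,\dots,X_m)\longrightarrow\frac2{\tau(i,j)}\quad\text{almost surely}. \tag{5}
$$

**Theorem 3.3.** *Fix $\mathbf S$, $a$ and a depth $m$. Let $X_0,\dots,X_m$ take local steps and decide when to jump as in (1). Its initial node and its jump destinations may be chosen by any randomized rule depending on the time and the past. Then there is one probability vector $b$ such that*

$$
\mathbb E\,\mathsf{sw}_{ij}(X_0,\dots,X_m)\le\frac{4\,(m+1/\alpha)}{\tau_b(i,j)}\qquad\text{for all } i\ne j.
$$

For example, suppose that every pair in a family $\mathcal F$ is to make two switches in expectation. Then any sequence of attention matrices needs depth

$$
m\ge\tfrac12\inf_b\max_{(i,j)\in\mathcal F}\tau_b(i,j)-1/\alpha.
$$

**Several VNs and Low-Rank Attention.** One might hope to recover the factor 2 with a few more VNs. If each jump passes through a set of $k$ VNs, with any weights and any connections among them, then $\mathbf M$ has rank at most $k$. The same holds for normalized linear attention with $k$ nonnegative features. Below, $\operatorname{avg}$ denotes the mean over ordered pairs $i\ne j$.

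**Theorem 3.4.** *(i) Let $\mathbf P_M$ be irreducible, let $\operatorname{rank}\mathbf M\le k$, and let $b$ be given by (4). There are $\varepsilon_i\ge0$ with $\sum_i\varepsilon_i\le4(k-1)/\alpha$ such that $\tau_b(i,j)\le(1+\varepsilon_i+\varepsilon_j)\,\tau_M(i,j)$ for all $i,j$. In particular,*

$$
\operatorname{avg}\frac{\tau_b(i,j)}{\tau_M(i,j)}\le1+\frac{8(k-1)}{\alpha n}.
$$

*(ii) Let the rate $\alpha\in(0,1)$ be constant, let $k$ divide $n$, and let $\mathbf S$ be the cyclic shift. There is an attention matrix of rank $k$ such that every weighted VN satisfies*

$$
\operatorname{avg}\frac{\tau_b(i,j)}{\tau_M(i,j)}\ge2\Big(1-\frac1{\alpha n}-\frac{\alpha n}k\Big).
$$

Thus, when $\alpha n\to\infty$, the largest average advantage of rank-$k$ attention over the best weighted VN tends to 1 for $k\ll\alpha n$. It can tend to 2 for $k\gg\alpha n$.

## 4 Comparing Uniform and Weighted VNs Through Hitting Probabilities

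At a constant rate, (3) shows that each $\tau_b(i,j)$ is convex in $b$. Minimizing the average or the maximum commute time over weighted VNs is therefore a convex problem in $n$ variables. By Theorem 3.1, its value is within a factor of 2 of the optimum over all attention matrices. We now ask how much is lost by taking $b$ uniform.

**The Price of Homogeneity.** For a single pair the loss can be of order $\alpha n$, by Proposition 3.2. For the average commute time, (2) and (3) immediately bound it by $2/\alpha$. The correct order is the square root of this bound in general, and its fourth root on graphs of bounded degree. Define

$$
\Phi(\alpha,\Delta)=\min\{\alpha^{-1/2},(\Delta/\alpha)^{1/4}\}.
$$

**Theorem 4.1.** *Let the rate $\alpha\in(0,1]$ be constant.*

*(i) For every $\mathbf S$ and every irreducible $\mathbf P_M$, we have $\bar\tau_{\rm unif}\le\sqrt{8/\alpha}\;\bar\tau_M$.*

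*(ii) If, in addition, $\mathbf S$ is mean aggregation on a connected graph of maximum degree at most $\Delta$, then $\bar\tau_{\rm unif}\le8\,\Phi(\alpha,\Delta)\,\bar\tau_M$.*

*(iii) For every integer $\Delta\ge4$, there are arbitrarily large connected graphs of maximum degree at most $\Delta$ on which, with mean aggregation, some weighted VN satisfies $\bar\tau_{\rm unif}\ge\frac1{600}\Phi(\alpha,\Delta)\,\bar\tau_b$.*

We have not optimized the constants. The graphs in (iii) consist of a regular core of large girth with pendant paths. The weighted VN places half of its mass on the ends of these paths.

**The Unit-Weight VN and Rewiring.** The VN of Southern et al. adds $n$ edges of weight one. An *equal-budget rewiring* instead adds any undirected edges whose positive weights sum to $n$. It may introduce auxiliary nodes, provided that the resulting graph is connected. In the next statement all steps are counted, including visits to added nodes, and averages are taken over the original nodes.

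**Proposition 4.2.** *Let $G$ be connected, with average degree $\bar d$. Every equal-budget rewiring, with average commute time $\bar\tau_{\rm rew}$, satisfies*

$$
\frac{\bar\tau_{\mathsf{vn}}}{\bar\tau_{\rm rew}}\le1+\frac n{n-1}\sqrt{2\bar d+4}.
$$

*There are graphs with $\bar d\to\infty$ on which adding $n$ ordinary edges gives a ratio of at least $\sqrt{\bar d}/9$.*

On graphs of bounded average degree, the average commute time computed by Southern et al. is therefore optimal for its budget up to a constant factor. This fails without a bound on the average degree.

## 5 Conclusion

For row-stochastic layers with shared local aggregation and rates, one weighted VN comes within a factor of 2 of any attention matrix on every commute time. A constant improvement on that VN, averaged over pairs, requires rank of order $\alpha n$. In contrast, uniform weights can cost a factor that grows polynomially in $1/\alpha$. These results are consistent with the experiments of Southern et al., in which heterogeneous pooling removes much of the gap to GTs. They also show that, in this model, commute time cannot account for a large advantage of attention over a well-weighted VN.

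**Limitations and Future Work.** Our theorems concern the walks associated with the layers. They do not assert that the networks compute the same functions, or that a VN can carry as many independent messages as attention. The bound relating nonlinear mixing to commute time in Di Giovanni et al. (2024) is for undirected graphs, and we do not extend it to attention. It also remains open whether a trained $\mathrm{VN}_G$ finds near-optimal weights.

## A Outline of the Appendix

Appendix B proves Theorems 3.1 and 3.3 from one lemma on switches, and Theorem 3.4(i) by comparing quadratic forms. It also contains the two sharpness examples of Section 3. Appendix C proves the upper bounds of Theorem 4.1 by a second-moment argument, constructs the matching graphs, and proves Proposition 4.2.

## B Proofs of Results in Section 3

Fix $i\ne j$. For a run from $u$, let $t(u)$ be its expected length and $s(u)$ its expected number of switches. For $v\in\{i,j\}$, let $f_v(u)$ be the probability that the run meets $\{i,j\}$ and that its first entry in this set is $v$. Define $l_v(u)$ in the same way using the last entry.

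Extend these functions linearly to nonnegative measures $\mu$ on $V$, and set

$$
\Psi(\mu)=s(\mu)+\min\{l_i(\mu),f_j(\mu)\}+\min\{l_j(\mu),f_i(\mu)\}.
$$

Now let $\omega$ be any concatenation of finitely many runs. Let $\Sigma$ count the switches inside runs. Let $F_v$ and $L_v$ count the runs whose first and last entry in $\{i,j\}$, respectively, is $v$.

A switch from $i$ to $j$ that is not inside a run uses one run counted by $L_i$ and one counted by $F_j$. Distinct switches of this kind use distinct runs in each role. The same holds with $i$ and $j$ exchanged, so

$$
\mathsf{sw}_{ij}(\omega)\le\Sigma+\min\{L_i,F_j\}+\min\{L_j,F_i\}. \tag{6}
$$

**Lemma B.1.** *Every probability vector $b$ satisfies $\Psi(b)/t(b)\le4/\tau_b(i,j)$.*

*Proof.* The chain $\mathbf P_b$ has exactly one closed class, consisting of the nodes that a run from $b$ can visit. Hence (5) holds for it, with $1/\infty=0$.

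Evaluate all functions at $b$, and put $p=f_i+f_j=l_i+l_j$. If $p=0$, then $\Psi=0$ and there is nothing to prove. Otherwise, start the walk from $b$, so that its runs are independent and identically distributed. A fraction $p$ of them meet $\{i,j\}$. Between two consecutive such runs, a switch occurs with probability $(l_if_j+l_jf_i)/p^2$. The law of large numbers and (5) give

$$
\frac2{\tau_b(i,j)}=\frac1t\Big(s+\frac{l_if_j+l_jf_i}p\Big). \tag{7}
$$

For $\xi,\zeta\in[-1,1]$ we have $-\xi\zeta\le|\xi-\zeta|/2$. This is clear if $\xi\zeta\ge0$, and otherwise it reads $|\xi\zeta|\le(|\xi|+|\zeta|)/2$. Taking $\xi=2x-1$ and $\zeta=2y-1$ with $x,y\in[0,1]$, we obtain

$$
\min\{x,y\}+\min\{1-x,1-y\}=1-|x-y|\le1+\xi\zeta=2\big(xy+(1-x)(1-y)\big).
$$

With $x=l_i/p$ and $y=f_j/p$, this gives $\Psi\le s+2(l_if_j+l_jf_i)/p$. The claim follows from (7). ∎

*Proof of Theorem 3.1.* By (4),

$$
\pi^\top\mathbf P_b=\pi^\top\mathbf K+\pi^\top\operatorname{diag}(a)\mathbf M=\pi^\top.
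$$

Since $\pi$ is positive and $\mathbf P_b$ has one closed class, $\mathbf P_b$ is irreducible.

Consider the walk of $\mathbf P_M$. By the ergodic theorem, jumps that land at $u$ have frequency $\sum_v\pi_va_vM_{vu}$ per step. The fraction of runs that start at $u$ therefore tends to $b_u$. By the strong Markov property, the successive runs that start at a given $u$ with $b_u>0$ are independent and identically distributed.

Over the first $R$ runs, the total length and the counts $\Sigma,F_v,L_v$, each divided by $R$, thus converge almost surely to $t(b),s(b),f_v(b),l_v(b)$. Now (5), (6) and Lemma B.1 give

$$
\frac2{\tau_M(i,j)}\le\frac{\Psi(b)}{t(b)}\le\frac4{\tau_b(i,j)}.\qquad∎
$$

*Proof of Proposition 3.2.* Let every node in the left half attend only to $n$, and every node in the right half only to $1$. The chain is irreducible because $\alpha<1$. Put $\eta=(1-\alpha)^{n/2}$, which is the probability that a run takes at least $n/2$ local steps.

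Until the walk from $1$ hits $n$, all its runs start at $1$. Each ends with a jump to $n$ with probability at least $1-\eta$. Wald's identity and symmetry give $\tau_M(1,n)\le2/(\alpha(1-\eta))$.

A run visits both endpoints with probability at most $\eta$. Hence $h_{1n},h_{n1}\le\eta$, and $q_1+q_n\le1+\eta$ for every $b$. By (3),

$$
\tau_b(1,n)\ge\frac{1-\eta}\alpha\Big(\frac1{q_1}+\frac1{q_n}\Big)\ge\frac{4(1-\eta)}{\alpha(1+\eta)}.
$$

Finally, $h_{u1}\le(1-\alpha)^{u-1}$, and symmetrically for $n$. For uniform $b$ this gives $q_1,q_n\le1/(\alpha n)$, so $\tau_{\rm unif}(1,n)\ge2(1-\eta)n$. ∎

*Proof of Theorem 3.3.* Let $\mu(u)$ be the expected number of runs that start at $u$ at times $0,\dots,m$. Let $b$ be $\mu$ normalized to total mass one. It does not depend on $i$ or $j$.

Continue the last run until it ends, which cannot decrease the number of switches. Conditionally on the past, a run starting at $u$ has its usual law. Summing over starting times, the expectations of the total length and of $\Sigma,F_v,L_v$ are $t(\mu),s(\mu),f_v(\mu),l_v(\mu)$. The part of the last run from $X_m$ onward has expected length at most $1/\alpha$, so $t(\mu)\le m+1/\alpha$.

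Take expectations in (6), using $\mathbb E\min\{Y,Z\}\le\min\{\mathbb EY,\mathbb EZ\}$. Since $\Psi$ and $t$ are homogeneous of degree one, Lemma B.1 gives

$$
\mathbb E\,\mathsf{sw}_{ij}\le\Psi(\mu)=t(\mu)\frac{\Psi(b)}{t(b)}\le\frac{4(m+1/\alpha)}{\tau_b(i,j)}.\qquad∎
$$

*Proof of Theorem 3.4(i).* Let $\boldsymbol\Pi=\operatorname{diag}(\pi)$, and let $\mathbf P$ be either $\mathbf P_M$ or $\mathbf P_b$. The matrix $\boldsymbol\Pi(\mathbf I-\mathbf P)$ has kernel $\operatorname{span}(\mathbf 1)$ and range $\mathbf 1^\perp$. For $z\perp\mathbf 1$, solve $\boldsymbol\Pi(\mathbf I-\mathbf P)x=z$ and define

$$
Q(z)=z^\top x=\tfrac12\sum_{u,v}\pi_uP_{uv}(x_u-x_v)^2.
$$

This is a well-defined nonnegative quadratic form on $\mathbf 1^\perp$. First-step analysis gives $(\mathbf I-\mathbf P)\,\mathsf{hit}(\cdot,j)=\mathbf 1-e_j/\pi_j$. Hence $x=\mathsf{hit}(\cdot,j)-\mathsf{hit}(\cdot,i)$ solves the equation for $z=e_i-e_j$, and $Q(e_i-e_j)=\tau(i,j)$. Write $Q_M$ and $Q_b$ for the two forms.

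*The forms agree on a large subspace.* Stationarity gives $\pi^\top=(\pi^\top a)\,b^\top\boldsymbol\Gamma$. The map $z\mapsto x=\boldsymbol\Gamma\boldsymbol\Pi^{-1}z$ is therefore a bijection from $\mathbf 1^\perp$ onto $b^\perp$. For this $x$ we have $(\mathbf I-\mathbf P_b)x=(\mathbf I-\mathbf K)x=\boldsymbol\Pi^{-1}z$, so

$$
Q_b(z)=z^\top\boldsymbol\Gamma\boldsymbol\Pi^{-1}z.
$$

If also $\mathbf Mx=0$, then the same $x$ solves the equation for $\mathbf P_M$, and $Q_M(z)=Q_b(z)$. By (4), $\ker\mathbf M\subseteq b^\perp$, and this kernel has dimension at least $n-k$. Thus $Q_b-Q_M$ vanishes on a subspace of codimension at most $k-1$ in $\mathbf 1^\perp$.

*Their difference is bounded above.* The rows of $\mathbf K$ sum to at most $1-\alpha$, and $\pi^\top\mathbf K\le\pi^\top$ entrywise. By Cauchy–Schwarz,

$$
\sum_u\pi_u(\mathbf Kx)_u^2\le(1-\alpha)\sum_{u,v}\pi_uK_{uv}x_v^2\le(1-\alpha)\sum_v\pi_vx_v^2.
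$$

So the norm of $\boldsymbol\Gamma$ on $L^2(\pi)$ is at most $1/(1-\sqrt{1-\alpha})\le2/\alpha$. In the coordinates $y=\boldsymbol\Pi^{-1/2}z$, it follows that

$$
Q_b(z)-Q_M(z)\le Q_b(z)\le\tfrac2\alpha\|y\|^2.
$$

*Conclusion.* As a form in $y$, the difference $Q_b-Q_M$ has at most $k-1$ positive eigenvalues, each at most $2/\alpha$. Let $\mathbf R$ be the orthogonal projection of $\mathbb R^n$ onto the span of the corresponding eigenvectors. For $i\ne j$,

$$
\tau_b(i,j)-\tau_M(i,j)\le\frac2\alpha\Big\|\mathbf R\Big(\frac{e_i}{\sqrt{\pi_i}}-\frac{e_j}{\sqrt{\pi_j}}\Big)\Big\|^2\le\frac4\alpha\Big(\frac{R_{ii}}{\pi_i}+\frac{R_{jj}}{\pi_j}\Big).
$$

By (2), this is at most $\frac4\alpha(R_{ii}+R_{jj})\,\tau_M(i,j)$. Take $\varepsilon_i=4R_{ii}/\alpha$ and use $\operatorname{tr}\mathbf R\le k-1$. ∎

*Proof of Theorem 3.4(ii).* Let $V=\mathbb Z_n$, with local steps $u\to u+1$. Split the cycle into $k$ consecutive blocks of length $w=n/k$. Let $u$ attend only to the first node of the block containing $u+1$. This matrix has rank $k$, and the chain is irreducible.

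From the first node of a block, the walk advances until it is sent back to that node or enters the next block. Each such attempt takes at most $w$ steps and succeeds with probability $(1-\alpha)^{w-1}$. A lap of the cycle therefore takes at most $n(1-\alpha)^{1-w}$ steps in expectation. Every lap makes its first visits to the nodes in the same order, so $R$ laps contain at least $2R-1$ switches for each pair. By (5),

$$
\tau_M(i,j)\le n(1-\alpha)^{1-w}\quad\text{for all } i,j.
$$

We may assume $\alpha n\ge1$, since the claim is otherwise trivial. Here $r_j\le\sum_{t\ge0}(1-\alpha)^t=1/\alpha$. For any $b$, the sum $\sum_jq_j$ is the expected number of distinct nodes in a run, so it is at most $1/\alpha$. Hence $\sum_j1/q_j\ge\alpha n^2$, and (3) gives $\operatorname{avg}\tau_b\ge\bar\tau_b\ge2(n-1/\alpha)$. Divide by the bound on $\tau_M$ and use $(1-\alpha)^{w-1}\ge1-\alpha n/k$. ∎

## C Proofs of Results in Section 4

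The rate is constant until the proof of Proposition 4.2. Let $\rho=\min_jr_j\ge1$. For the uniform VN we have $q_j=r_j/n$, so (3) becomes

$$
\bar\tau_{\rm unif}=\frac2\alpha\sum_j\Big(\frac1{r_j}-\frac1n\Big). \tag{8}
$$

The first lemma uses a weighted second moment, in the manner of Benjamini et al. (1995).

**Lemma C.1.** *For every $\mathbf S$ and every $b$, we have $\bar\tau_{\rm unif}^{\,2}\le\frac4\alpha\big(\frac n\rho-1\big)\,\bar\tau_b$.*

*Proof.* We may assume that all $q_j>0$, since otherwise $\bar\tau_b=\infty$. Let $\mathcal R$ be the set of nodes visited by a run from $b$. Splitting according to which node is visited first gives

$$
\Pr(i,j\in\mathcal R)\le q_ih_{ij}+q_jh_{ji}.
$$

For $U\subseteq V$, the variable $Y=\sum_{j\in U\cap\mathcal R}1/q_j$ has mean $|U|$. Therefore

$$
|U|^2\le\mathbb EY^2\le\sum_{i,j\in U}\Big(\frac{h_{ij}}{q_j}+\frac{h_{ji}}{q_i}\Big)\le2\sum_{j\in U}\frac{r_j}{q_j}.
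$$

Apply this to $U_x=\{j:r_j\le x\}$ and integrate. By (3),

$$
\int_\rho^n\frac{|U_x|^2}{x^2}\,dx\le2\sum_j\frac{r_j}{q_j}\Big(\frac1{r_j}-\frac1n\Big)=\alpha n\,\bar\tau_b.
$$

On the other hand, (8) says that $\frac\alpha2\bar\tau_{\rm unif}=\int_\rho^n|U_x|\,x^{-2}dx$. Cauchy–Schwarz for the measure $x^{-2}dx$ now gives

$$
\Big(\frac\alpha2\bar\tau_{\rm unif}\Big)^2\le\Big(\frac1\rho-\frac1n\Big)\alpha n\,\bar\tau_b.\qquad∎
$$

For mean aggregation, put $\mathbf B=(1-\alpha)\mathbf L+\alpha\mathbf D$. This matrix is symmetric and positive definite, and $\boldsymbol\Gamma=\mathbf B^{-1}\mathbf D$. Consequently

$$
d_i\Gamma_{ij}=d_j\Gamma_{ji},\qquad \sum_i\Gamma_{ji}=\frac1\alpha,\qquad \frac{d_j}{\Gamma_{jj}}=\min_{x_j=1}x^\top\mathbf Bx. \tag{9}
$$

**Lemma C.2.** *For mean aggregation on a connected graph of maximum degree at most $\Delta$, we have $n/\rho-1\le4n\sqrt{\alpha\Delta}$.*

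*Proof.* If $\alpha>1/2$, this follows from $\rho\ge1$. Assume $\alpha\le1/2$. Choose $j$ with $r_j=\rho$, and let $x_i=h_{ij}$.

The vector $\mathbf Bx$ vanishes outside $j$, and $x_j=1$. Hence $(\mathbf 1-x)^\top\mathbf Bx=0$, that is,

$$
(1-\alpha)\,x^\top\mathbf Lx=\alpha\sum_id_ix_i(1-x_i)\le\alpha\Delta\rho.
$$

If $i$ is at distance $t$ from $j$, Cauchy–Schwarz along a shortest path gives

$$
1-x_i\le\sqrt{t\,x^\top\mathbf Lx}\le\sqrt{2t\alpha\Delta\rho}. \tag{10}
$$

Suppose that $\rho\ge n/2$. Summing (10) over $i$, with $t,\rho\le n$, gives $n-\rho\le n^2\sqrt{2\alpha\Delta}$. Dividing by $\rho$ proves the claim.

Suppose instead that $\rho<n/2$. Fewer than $2\rho<n$ nodes have $x_i>1/2$. By connectivity, some node with $x_i\le1/2$ lies within distance $2\rho$ of $j$. Then (10) gives $1/2\le2\rho\sqrt{\alpha\Delta}$, so $n/\rho\le4n\sqrt{\alpha\Delta}$. ∎

*Proof of Theorem 4.1(i) and (ii).* Take $b$ from Theorem 3.1, so that $\bar\tau_b\le2\bar\tau_M$. By Lemma C.1 and (2),

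$$
\Big(\frac{\bar\tau_{\rm unif}}{\bar\tau_M}\Big)^2\le\frac8\alpha\cdot\frac{n/\rho-1}{n-1}.
$$

Since $\rho\ge1$, the right side is at most $8/\alpha$, which proves (i). In the setting of (ii), Lemma C.2 and $n\le2(n-1)$ also bound it by $64\sqrt{\Delta/\alpha}$. The two bounds together prove (ii). ∎

*Proof of Theorem 4.1(iii).* Set $\ell=\lceil(\alpha\Delta)^{-1/2}\rceil$ and $\beta=\sqrt{\alpha/\ell}$. Either $\ell=1$ or $\ell\le2(\alpha\Delta)^{-1/2}$. In both cases, using $\Delta\ge4$,

$$
\beta\ell=\sqrt{\alpha\ell}\le1,\qquad \alpha(\ell-1)^2\le\frac14,\qquad \frac1\Delta\le\alpha\ell^2,\qquad \frac1{\sqrt{\alpha\ell}}\ge\frac{\Phi(\alpha,\Delta)}{\sqrt2}. \tag{11}
$$

*The graph.* Connected $(\Delta-1)$-regular graphs of arbitrarily large girth exist (Erdős & Sachs, 1963). Let the core $C$ be such a graph, with $N$ nodes and girth $g$ satisfying $(1-\alpha)^g\le\alpha$. We let $N\to\infty$ with $\alpha$ and $\Delta$ fixed. A superscript $C$ refers to runs on the core alone.

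By regularity and (9), $\sum_uh^C_{uw}\le\sum_u\Gamma^C_{uw}=1/\alpha$ for every $w$. Put $p=\lfloor\beta N\rfloor$. Averaging over all $p$-element subsets of the core, we find a set $W$ with

$$
\sum_{\substack{w,w'\in W\\ w\ne w'}}h^C_{w'w}\le\frac{p(p-1)}{N(N-1)}\cdot\frac N\alpha\le\frac{p\beta}\alpha. \tag{12}
$$

Attach a pendant path of $\ell$ new nodes to each $w\in W$. The resulting graph $G$ is connected, has $n=N+p\ell$ nodes, and has maximum degree at most $\Delta$.

*Core nodes.* Closed walks in $C$ of length less than $g$ lift to closed walks in the $(\Delta-1)$-regular tree. The expected number of visits to the starting node in that tree is $(\Delta-2)/(\Delta-3)\le2$. Therefore $\Gamma^C_{jj}\le2+(1-\alpha)^g/\alpha\le3$.

Attaching paths can only increase the minimum in (9). For each core node $j$ of $G$, we thus have

$$
\frac{\Gamma_{jj}}{d_j}\le\frac3{\Delta-1}\le\frac4\Delta,\qquad r_j=\frac{d_j}{\Gamma_{jj}}\sum_i\frac{\Gamma_{ji}}{d_i}\ge\frac1{4\alpha}. \tag{13}
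$$

*The weighted VN.* Let $b$ be the equal mixture of the uniform distribution on $V$ and the uniform distribution on the $p$ free ends of the paths. By (13), each core node has $q_j\ge r_j/(2n)\ge1/(8\alpha n)$.

A simple random walk from a free end visits all $\ell$ nodes of its path after $(\ell-1)^2$ steps in expectation. By (11), the probability of a jump during these steps is at most $1/4$. Each path node therefore has $q_j\ge3/(8p)$. Using (3), $n\ge N$ and $p^2\ell\le\alpha N^2$, we get

$$
\bar\tau_b\le\frac2{\alpha n}\Big(8\alpha nN+\frac83p^2\ell\Big)\le16N+\frac{16}3N<22N. \tag{14}
$$

*The uniform VN.* For $w\in W$, let $r'_w$ be the sum of $h_{iw}$ over all nodes $i$ other than the $\ell$ new nodes attached to $w$. Erasing the excursions into paths turns the simple random walk on $G$ into that on $C$, and can only shorten it. Hence $h_{uw}\le h^C_{uw}$ for core nodes $u$. A run from the path at $w'\ne w$ must pass through $w'$ to reach $w$. It follows that

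$$
r'_w\le\frac1\alpha+\ell\sum_{w'\in W\setminus\{w\}}h^C_{w'w}.
$$

By (11) and (12), the mean of $r'_w$ over $W$ is at most $(1+\beta\ell)/\alpha\le2/\alpha$.

Let $j$ lie on the path at $w$, at distance $t\ge\ell/2$ from $w$. A run from $w$ enters this path at most $\Gamma_{ww}/d_w$ times in expectation. By gambler's ruin, each entry reaches $j$ before returning to $w$ with probability at most $1/t$. By (13) and (11),

$$
h_{wj}\le\frac8{\Delta\ell}\le8\alpha\ell.
$$

Every run from outside the path must visit $w$ before $j$, so $r_j\le\ell+8\alpha\ell\,r'_w$.

Each path has the same number of such nodes $j$, and this number is at least $\ell/2$. The mean of $r_j$ over all of them is therefore at most $17\ell$. By convexity, $\sum_j1/r_j\ge p/34$, and (8) gives

$$
\bar\tau_{\rm unif}\ge\frac2\alpha\Big(\frac p{34}-1\Big)=(1-o(1))\frac N{17\sqrt{\alpha\ell}}.
$$

Together with (14) and (11), this yields $\bar\tau_{\rm unif}/\bar\tau_b\ge(1-o(1))\,\Phi(\alpha,\Delta)/(374\sqrt2)$. For large $N$ this exceeds $\Phi(\alpha,\Delta)/600$. ∎

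*Proof of Proposition 4.2.* Both augmented graphs have total weight $|E|+n$. The ratio of their average commute times is therefore the ratio of their average effective resistances on $V$.

*Upper bound.* Let $v_1,\dots,v_{n-1}$ be an orthonormal eigenbasis of $\mathbf L$ on $\mathbf 1^\perp$, with eigenvalues $\lambda_\ell$. By Southern et al. (2025, Theorem 3.1), the average resistance with the VN is $2X/n$, where

$$
X=\sum_\ell\frac1{\lambda_\ell+1}.
$$

For the rewiring, eliminate the auxiliary nodes by a Schur complement. This preserves resistances on $V$ and leaves a Laplacian $\mathbf L+\mathbf L'$, where $\mathbf L'$ is a Laplacian of trace at most $2n$. The average resistance is $2Y/n$, where $Y=\operatorname{tr}(\mathbf L+\mathbf L')^\dagger$.

Put $s_\ell=v_\ell^\top\mathbf L'v_\ell\ge0$, so that $\sum_\ell s_\ell\le2n$. Jensen's inequality gives

$$
Y\ge\sum_\ell\frac1{\lambda_\ell+s_\ell}\ge\frac{(n-1)^2}{n(\bar d+2)}.
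$$

By Cauchy–Schwarz,

$$
X^2\le\sum_\ell\frac1{\lambda_\ell+s_\ell}\cdot\sum_\ell\frac{\lambda_\ell+s_\ell}{(\lambda_\ell+1)^2}\le Y(X+2n).
$$

The ratio $x=X/Y$ thus satisfies $x^2\le x+c$, where $c=(2\bar d+4)\,n^2/(n-1)^2$. Hence $x\le1+\sqrt c$.

*Lower bound.* For $p\ge2$, attach $p$ leaves to a clique on $p^2$ nodes. Then $n=p(p+1)$ and $p(p-1)\le\bar d\le p^2$.

With the VN, each leaf has degree 2, so its resistance to any clique node is at least $1/2$. The average resistance is therefore at least $p^3/n^2=p/(p+1)^2$.

For the rewiring, join each leaf to $p+1$ further clique nodes, which adds exactly $n$ edges. Any two clique nodes are joined by a unit flow inside the clique of energy at most $2/p^2$. By convexity, the same bound holds for mixtures of such flows. At an endpoint that is a leaf, split the flow evenly over its $p+2$ edges, at an extra energy of $1/(p+2)$. By Thomson's principle, the average resistance is at most

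$$
\frac2{p^2}+\frac{2p}{n}\cdot\frac1{p+2}\le\frac4{p^2}.
$$

The ratio is thus at least $p^3/(4(p+1)^2)\ge p/9\ge\sqrt{\bar d}/9$. ∎
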